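# Sharp Depth–Parameter Trade-offs for ReLU Nets in Extracting Composite Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Yu, Lin and Zhou showed that deep ReLU nets with shared weights realize a composite feature $g\circ P$, with $P$ a polynomial, at the sum of the costs of $g$ and $P$. We prove that without weight sharing the two costs multiply at every even depth. Let $P$ have a level surface that is strictly convex in two directions, as $\|x\|_2^2$ does for $d\ge3$. Let $g$ range over the $1$-Lipschitz piecewise linear links with $k$ knots. For nets with an even number $L$ of hidden layers and $n$ nonzero parameters of any magnitude, the best uniform error has exact order $k^2n^{-L}$ when $k\le n^{1/3}$. The same nets realize $P$ within $\mathcal O(n^{-L})$ and $g$ exactly. For a range of Sobolev links, we deduce that the critical depth is exactly three. In particular, empirical risk minimization on two hidden layers misses the optimal learning rate by a power of the sample size, for every prescribed network size.

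## I. Introduction

Many learning tasks have the form $y\approx g(P(x))$, where a feature $P$ summarizes the input and a link $g$ turns the summary into a prediction. A deep net has to realize both. It is therefore natural to ask how the price of the composition is related to the prices of its parts, and how this relation depends on the depth.

The known upper bounds are additive. For radial functions they were obtained with tree nets [4], nets of growing depth [5] and convolutional nets [6]. Han, Yu, Lin and Zhou [1] treated general polynomial features with ReLU nets of fixed depth. Their Theorem 3 adds to the cost of the link a trade-off term whose exponent decreases with the depth. Their Theorem 4 gives almost optimal learning rates at all depths above a threshold. Their nets share weights, and the threshold is only shown to be sufficient. Two questions remain:

1. At a given depth, are composite features more expensive than single features when weights are not shared?
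2. What is the smallest depth at which empirical risk minimization (ERM) generalizes optimally?

Our first purpose is to answer the first question with a sharp lower bound. Table I summarizes the result. For $L=2$ and small $\varepsilon$, it says that accuracy $\varepsilon$ needs order $k\cdot\varepsilon^{-1/2}$ parameters, the product of the costs of the link and the feature.

**Table I.** Error with $n$ parameters ($L$ even, $k\le n^{1/3}$, $n$ large)

| Target | Hidden layers | Weight sharing | Error |
|---|---|---|---|
| Link $g$ with $k$ knots | $L$ | no | $0$ |
| Feature $P$ | $L$ | no | $\mathcal O(n^{-L})$ |
| $g\circ P$, worst case | $L$ | no | $\Theta(k^2n^{-L})$ |
| $g\circ P$ | $L$ | yes | $\mathcal O(n^{-L})$ |
| $g\circ P$ | $L+1$ | no | $\mathcal O(n^{-L})$ |

Our second purpose is to determine a critical depth. For links in $W_2^1$ or $W_1^2$, a single hidden layer approximates the link at the optimal rate, and a single hidden layer approximates the feature as accurately as required. Nevertheless, the composition needs three hidden layers, both for approximation and for ERM.

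Section II fixes the model and reviews earlier lower bounds. Sections III and IV treat single and composite features. Section V concerns generalization, and Section VI concludes. The proofs are in the appendices.

## II. Deep Nets and Their Known Limitations

### A. Size of deep nets

Let $\mathbb I^d=[-1,1]^d$ and $\sigma(t)=\max\{t,0\}$. A net of depth $L$ with widths $d_1,\dots,d_L$ is a function
$$x\mapsto \vec a\cdot\vec h_L(x)+a_0,\qquad \vec h_l=\sigma(W_l\vec h_{l-1}+\vec b_l),\qquad \vec h_0=x .$$
Denote by $\mathcal H_{n,L}$ the set of such nets with at most $n$ nonzero parameters. The positions and magnitudes of these parameters are arbitrary. Unlike in [1], equal entries are counted separately. For a class $\mathcal F$, put
$$E_{n,L}(\mathcal F)=\sup_{f\in\mathcal F}\ \inf_{h\in\mathcal H_{n,L}}\|f-h\|_{L^\infty(\mathbb I^d)} .$$
The positive constants $c,C$ may depend on the feature, the depth, the smoothness indices and the output bound. They never depend on $n$, $k$ or the sample size.

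### B. Earlier lower bounds

In fixed dimension, two methods are standard for nets with several hidden layers.

The first compares capacities, such as covering numbers or VC dimensions [2], [3]. It gives the optimal rates for Hölder balls; see [16] for recent results. It presents no obstruction to a class described by $\mathcal O(k)\ll n$ real parameters.

The second counts linear pieces on a line [2], [7], [8]. Gribonval, Kutyniok, Nielsen and Voigtlaender [9] showed that a net in $\mathcal H_{n,L}$ has $\mathcal O(n^{\lceil L/2\rceil})$ such pieces. This is the closest earlier result, and for even $L$ it gives the lower bound $n^{-L}$. It cannot give more for our targets, because on any line $g\circ P$ is within $\mathcal O(n^{-L})$ of a linear spline with $\mathcal O(k+n^{L/2})$ pieces.

Other depth separations let the dimension grow [10]–[13] or constrain the norms of the weights [14]. On the statistical side, Liu, Wang, Wu and Zhang [15] prove an approximation barrier for ReLU nets of constant depth and point out the difficulty of deriving generalization lower bounds.

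## III. Depth Selection for a Single Feature

Let $\mathcal G_k$ be the set of $1$-Lipschitz piecewise linear functions $g:\mathbb R\to\mathbb R$ with at most $k$ knots and $g(0)=0$. On an interval $[-B,B]$, each of them is a shallow net:
$$g(\tau)=g(-B)+\sum_{i=0}^k c_i\,\sigma(\tau-\tau_i),\qquad |c_i|\le2,\quad |\tau_i|\le B. \tag{1}$$
For polynomial features we use the following variant of the sawtooth constructions in [2], [3], [17]. It is proved in Appendix A.

**Theorem 1.** *Let $P$ be a polynomial on $\mathbb I^d$ and let $j,q_1,\dots,q_j\in\mathbb N$. There is a net $\tilde P$ with $2j-1$ hidden layers such that*
$$\|P-\tilde P\|_{L^\infty(\mathbb I^d)}\le C(q_1\cdots q_j)^{-2}.$$
*It has at most $C(q_1+\dots+q_j)$ nonzero parameters, bounded by $C\max_iq_i$. Layer $2i-1$ has width at most $Cq_i$, and the even layers act affinely on $\mathbb I^d$.*

Thus, at even depth $L$, every polynomial is extracted within $\mathcal O(n^{-L})$. The degree affects only the constant.

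## IV. Depth Selection for Composite Features

### A. The exact trade-off

If $P$ is linear, then $g\circ P$ is a shallow net by (1). Some curvature is therefore needed for a lower bound.

**Definition 1.** A polynomial $P$ is *curved* if there is an interior point $x_0$ of $\mathbb I^d$ such that $\nabla P(x_0)\ne0$ and the Hessian at $x_0$ is definite on some two-dimensional subspace of $\nabla P(x_0)^\perp$.

Examples are the radial and partially radial features $(x^{(1)})^2+\dots+(x^{(d')})^2$ and the products $x^{(1)}\cdots x^{(d')}$, with $3\le d'\le d$. In both cases, take $x_0=(\frac12,\dots,\frac12)$ and the plane $v_1+v_2+v_3=0$ in the first three coordinates. Up to scaling, the class $\mathcal G_k\circ P=\{g\circ P:g\in\mathcal G_k\}$ satisfies Assumption 1 of [1] with $r=d^*=1$.

**Theorem 2.** *Let $P$ be curved and let $L\ge2$ be even. For $1\le k\le n$,*
$$E_{n,L}(\mathcal G_k\circ P)\ge c\,n^{-L}\min\{k^2,\sqrt{kn}\}. \tag{2}$$
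*For $1\le k\le cn$,*
$$E_{n,L}(\mathcal G_k\circ P)\le Ck^2n^{-L},\qquad E_{n,L+1}(\mathcal G_k\circ P)\le Cn^{-L}. \tag{3}$$
*Consequently,*
$$E_{n,L}(\mathcal G_k\circ P)\asymp k^2n^{-L}\qquad\text{for }1\le k\le n^{1/3}. \tag{4}$$

The proof is in Appendix B. By (4), accuracy $\varepsilon\le ck^{2-3L}$ needs exactly order $(k^2/\varepsilon)^{1/L}$ parameters.

The optimal net substitutes $\tilde P$ into (1), so the rows of its last weight matrix are identical. If repeated rows are counted once, as in [1], the factor $k^2$ disappears. Theorem 2 shows that no other wiring, and no cancellation between large weights, can replace this sharing.

The lower bound uses $k$ closely spaced level surfaces of $P$, near each of which an accurate net must bend. We first find a patch on which all but the last two layers are affine. We then bound the total area of the surfaces along which a neuron of the last layer can bend. Each incoming connection contributes no more, up to a constant, than it would for a single surface.

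Removing layers by restricting the domain is a familiar idea [12], [13], and the grouping of layers in pairs comes from [9]. That a plane stays $\delta$-close to a strictly convex surface only over a length $\sqrt\delta$ is classical [18]. The new step is the area bound for many surfaces at once (Lemma 2).

The argument also applies to fully connected nets, of either parity.

**Corollary 1.** *Let $P$ be curved, $L\ge2$ and $k^3\le d_{L-1}d_L$. The worst-case error on $\mathcal G_k\circ P$ of nets with widths $d_1,\dots,d_L$ is at least $ck^2(d_1\cdots d_L)^{-2}$. This order is attained when $d_L=k+1$ and the other widths are at least $C$.*

### B. A critical depth

Let $\mathcal W_p^r$ be the unit ball of the Sobolev space $W_p^r(\mathbb R)$. Assume
$$r\in\{1,2\},\qquad 2\le rp<3,\qquad\text{and put}\quad \alpha=\frac{4r}3-\frac1p<r. \tag{5}$$
Linear splines with $n$ free knots approximate these links at the rate $n^{-r}$ on bounded intervals [19].

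**Theorem 3.** *Let $P$ be curved and assume (5). For all $n\ge1$,*
$$E_{n,L}(\mathcal W_p^r\circ P)\ge cn^{-\alpha}\quad(L=1,2),\qquad E_{n,3}(\mathcal W_p^r\circ P)\le Cn^{-r}.$$
*The upper bound is attained with parameters bounded by $C_*n$, for a constant $C_*\ge1$.*

The gap already occurs for a single convex function.

**Corollary 2.** *For $d\ge3$ there is a convex, Lipschitz, radial function $f$ on $\mathbb I^d$ such that, for all $n\ge2$,*
$$E_{n,2}(\{f\})\ge cn^{-5/3}(\log n)^{-2},\qquad E_{n,3}(\{f\})\le Cn^{-2}.$$

Both statements are proved in Appendix C.

## V. Generalization below and at the Critical Depth

Fix $M\ge1$. Let $\mathcal M$ be the set of distributions $\rho$ on $\mathbb I^d\times[-M,M]$ whose regression function $f_\rho$ belongs to $\mathcal W_p^r\circ P$. As in [1], the marginal $\rho_X$ is unrestricted.

Given an independent sample $D$ of size $m\ge2$, let $f_{D,n,L}$ be any measurable minimizer of the empirical squared loss over the nets in $\mathcal H_{n,L}$ with parameters bounded by $C_*n$. With $\pi_M$ the truncation to $[-M,M]$, its worst-case excess risk is
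$$R_m(n,L)=\sup_{\rho\in\mathcal M}\mathbb E\,\|\pi_Mf_{D,n,L}-f_\rho\|^2_{L^2(\rho_X)} .$$

**Theorem 4.** *Let $P$ be curved and assume (5). Then*
$$\inf_{n\ge1}R_m(n,L)\ge c\,m^{-\frac{2\alpha}{2\alpha+1}}\qquad(L=1,2),$$
*whereas*
$$R_m\big(\lceil m^{1/(2r+1)}\rceil,3\big)\le C\,m^{-\frac{2r}{2r+1}}\log m .$$

The proof is in Appendix D. Up to the logarithm, the second rate is the univariate minimax rate [20]. For $W_2^1$ links, the exponents at depths two and three are at most $5/8$ and exactly $2/3$. For $W_1^2$ links, they are at most $10/13$ and exactly $4/5$. No choice of $n$ as a function of $m$ compensates for the missing layer.

## VI. Conclusion

Without weight sharing, composing a curved polynomial with a link of $k\le n^{1/3}$ knots raises the best error by a factor of order $k^2$ at every even depth. Sharing weights or adding one layer removes this factor. For the Sobolev links in (5), three hidden layers are necessary and sufficient for ERM to attain the optimal exponent.

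We have not determined the exact order for $k\gg n^{1/3}$ or for odd depth. We also leave open whether two hidden layers without sharing attain $n^{-r}$ for Hölder links with $r\le2$, the case $p=\infty$.

## Appendix A: Proof of Theorem 1

Let $p$ be a univariate polynomial and $q\in\mathbb N$. Let $S$ be the piecewise linear interpolant of $p$ on $[-1,1]$ at the nodes $i/q$. Let $b(t)$ be the piecewise linear function equal to $0$ at even nodes and $1$ at odd nodes, and let $e(t)=\pm1$ be the sign of its slope.

The nodes adjacent to $t$ are $t'=t-eb/q$ and $t''=t+e(1-b)/q$. Newton's formula gives
$$p(t)-S(t)=-q^{-2}\,b(1-b)\,p[t',t'',t].$$
The divided difference is a polynomial in its arguments. Since $e^2=1$, it equals $R_0(t,b)+eR_1(t,b)$, where $R_0,R_1$ are polynomials whose degrees and coefficients are bounded independently of $q$.

The function $v=e\min\{b,1-b\}$ is continuous, and $eb(1-b)=v(1-|v|)$. Hence
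$$p(t)=S(t)-q^{-2}\big[b(1-b)R_0(t,b)+v(1-|v|)R_1(t,b)\big].$$
Each of $S,t,b,v,|v|$ is continuous and piecewise linear with at most $4q$ pieces. So each is a shallow net with $\mathcal O(q)$ parameters of size $\mathcal O(q)$.

Every polynomial of degree at most $\beta$ on $\mathbb R^d$ is a finite sum $\sum_lp_l(\xi_l\cdot x)$ with $\deg p_l\le\beta$ and directions depending only on $d$ and $\beta$ [21]. We may take $\|\xi_l\|_1\le1$, and we may let the $p_l$ depend linearly on the polynomial. Therefore
$$P(x)=S_1(x)+q_1^{-2}P_1(U_1(x)).$$
Here $S_1$ and the components of $U_1:\mathbb I^d\to\mathbb I^{d'}$ are shallow nets with $\mathcal O(q_1)$ parameters. The dimension $d'$ and the degree and coefficients of the polynomial $P_1$ are bounded independently of $q_1$.

Apply the same step to $P_1$ with $q_2$, and continue. After $j$ steps, discard the remainder, which is $\mathcal O((q_1\cdots q_j)^{-2})$.

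Layer $2i-1$ holds the $\mathcal O(q_i)$ neurons of step $i$, each with $\mathcal O(1)$ inputs, and one neuron carrying the partial sum. For $i<j$, layer $2i$ holds the components of $U_i$ and the updated partial sum. These $\mathcal O(1)$ quantities are bounded, so after a constant shift they pass through $\sigma$ unchanged. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

We first choose coordinates. Let $e_1,e_2$ span the subspace in Definition 1. Choose $\omega=\pm1$ so that the Hessian of $\omega P$ is negative definite on it, and put $e_3=\omega\nabla P(x_0)$. Identify $(u,z)\in\mathbb R^2\times\mathbb R$ with $x_0+u_1e_1+u_2e_2+ze_3$.

By the implicit function theorem, the level sets of $T=\omega(P-P(x_0))$ near the origin are smooth graphs $z=\varphi(u,t)$, with $T(u,\varphi(u,t))=t$. At the origin, $\partial_t\varphi>0$ and $D_u^2\varphi=-D_u^2T/\partial_zT$ is positive definite. So there are $\lambda_0\in(0,1]$ and $\kappa\ge1$ such that, for $u\in Q_0=[0,\lambda_0]^2$ and $0\le t\le\lambda_0$, the point $(u,\varphi(u,t))$ lies in $\mathbb I^d$ and
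$$\kappa^{-1}\le\partial_t\varphi\le\kappa,\qquad D_u^2\varphi\succeq\kappa^{-1}I. \tag{6}$$
Write $\Phi(u)=(u,\varphi(u,0))$. All squares below are closed and parallel to the axes.

A *unit of size $s$* is a function
$$h=A_0+\sum_{l=1}^{s-1}c_l\,\sigma(A_l),\qquad A_0,\dots,A_{s-1}\text{ affine on }\mathbb R^3 .$$
A *block* is a finite family of units. Its size is the sum of their sizes.

If $A$ is affine, then $A\circ\Phi$ is a multiple of $\varphi(\cdot,0)$ plus an affine function. On a segment in $Q_0$ it therefore has at most two zeros or vanishes identically. In the second case $A$ does not depend on $z$.

Given a unit $h$ of size $s$, the isolated zeros of the functions $A_l\circ\Phi$, $l\ge1$, cut the segment into at most $2s-1$ closed *pieces*. The *affine function of a piece* is $A=A_0+\sum c_lA_l$, where the sum runs over the $l\ge1$ for which $A_l\circ\Phi$ is positive inside the piece. We have $h\circ\Phi=A\circ\Phi$ on the piece.

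The first lemma removes a block.

**Lemma 1.** *Let $Q\subset Q_0$ be a square of side $\lambda$, and let a block have size at most $N\in\mathbb N$. There is a square $Q'\subset Q$ of side $\lambda/(133N)$ such that $\sigma(h)$ is affine on the convex hull of $\Phi(Q')$ for every unit $h$ of the block.*

*Proof.* Divide $Q$ into $G^2$ equal squares, with $G=133N$. Call one of them *mixed* for a function $F$ if $F\circ\Phi$ takes both positive and negative values on it. Let $h$ be a unit of size $s$. We claim that at most $66sG$ squares $S$ are mixed for $h$ but for none of its $A_l$, $l\ge1$.

*Case 1: $h\circ\Phi$ takes both signs on $\partial S$.* Then some side of $S$ contains both a zero and a non-zero of $h\circ\Phi$. That side contains a boundary point of the zero set of $h\circ\Phi$ within the corresponding grid line. On each piece of that line, $h\circ\Phi$ vanishes identically or has at most two zeros, so the line has at most $4s$ such boundary points. There are at most $4G$ grid lines, and a point lies in at most four squares. This case accounts for at most $64sG$ squares.

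*Case 2: $h\circ\Phi$ does not take both signs on $\partial S$.* Consider the midline of the row containing $S$. Choose a piece of this midline whose interior meets $S$, and let $A$ be its affine function.

Then $h\circ\Phi=A\circ\Phi$ on $S$. Indeed, no $A_l\circ\Phi$ with $l\ge1$ takes both signs on $S$. If one of them vanishes on the whole midline, it is affine in $u$ and must therefore vanish identically.

Suppose that $A\circ\Phi$ is convex; the concave case is symmetric. Its maximum on $S$ is positive and is attained on $\partial S$, so it is nonnegative on $\partial S$. The convex set $\{u\in Q:A\circ\Phi(u)<0\}$ meets $S$ and misses $\partial S$, and hence lies in the interior of $S$. Thus $A$ determines $S$. Each row therefore contains at most $2s$ squares of this kind, which proves the claim.

Apply the claim to every unit of the block, and to every $A_l$ with $l\ge1$ regarded as a unit of size one. At most $132NG<G^2$ squares are mixed for any of these functions. Let $Q'$ be a square that is mixed for none of them.

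Each $A_l$, $l\ge1$, keeps a weak sign on $\Phi(Q')$, and hence on its convex hull. So each $h$ is affine on the hull. Since $h$ also keeps a weak sign on $\Phi(Q')$, it does so on the hull, and $\sigma(h)$ is affine there. ∎

Now fix $k\in\mathbb N$ and $\Delta,\delta>0$ with
$$3\kappa^2\delta\le\Delta,\qquad 2k\Delta\le\lambda_0. \tag{7}$$
Put $t_i=i\Delta$ for $1\le i\le k$. For $u\in Q_0$, define the vertical segments
$$V(u)=\{(u,\varphi(u,t)):0\le t\le2k\Delta\},\qquad w(u,i)=\{(u,\varphi(u,t)):|t-t_i|\le\delta\}.$$
We call $w(u,i)$ a *window*, and the point with $t=t_i$ its *center*. The $k$ windows over $u$ are disjoint subsets of $V(u)$.

**Lemma 2.** *Let $h$ be a unit of size $s$, and let $Q\subset Q_0$ be a square of side $\lambda$. With $C_0$ depending only on $\kappa$,*
$$\sum_{i=1}^k\big|\{u\in Q:\sigma(h)\text{ is not affine on }w(u,i)\}\big|\le C_0s\Big(k\Delta+\lambda\sqrt\delta+\lambda\delta\sqrt{k/\Delta}\Big).$$

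*Proof.* Let $\nu(u)$ be the number of $l\ge1$ such that $A_l$ takes both signs on $V(u)$.

*Points with $\nu(u)\ge1$.* If $A_l$ takes both signs on $V(u)$, its zero set is the graph $z=\gamma(u)$ of an affine function. By (6), $\psi=\varphi(\cdot,0)-\gamma$ then satisfies $-2\kappa k\Delta\le\psi(u)\le0$.

Use polar coordinates about the minimizer of $\psi$ on $Q$. Along each ray, strong convexity gives $\psi'(\varrho)\ge\varrho/\kappa$. Hence
$$\int_{\{-2\kappa k\Delta\le\psi\le0\}}\varrho\,d\varrho\le\kappa\int_{\{-2\kappa k\Delta\le\psi\le0\}}\psi'(\varrho)\,d\varrho\le2\kappa^2k\Delta .$$
Integrating over the angle and summing over $l$, we obtain $\int_Q\nu\le4\pi\kappa^2sk\Delta$.

On $V(u)$, the function $h$ has at most $\nu(u)$ breakpoints, so $\sigma(h)$ has at most $2\nu(u)+1\le3\nu(u)$. These points $u$ therefore contribute at most $12\pi\kappa^2sk\Delta$ to the sum.

*Points with $\nu(u)=0$.* Fix $u_2$ and consider one piece of the resulting segment of $Q$, with affine function $A$. If $u$ is interior to the piece and $\nu(u)=0$, then $h=A$ on $V(u)$. So $\sigma(h)$ can fail to be affine on $w(u,i)$ only if $A$ takes both signs there. In that case the zero set of $A$ is a graph $z=\gamma(u)$, and
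$$|\psi_i(u_1)|\le\kappa\delta,\qquad\text{where }\ \psi_i=\varphi(\cdot,u_2,t_i)-\gamma(\cdot,u_2).$$

Let $\mu_i$ be the minimum of $\psi_i$ on the segment. By (6), $\mu_{i+1}-\mu_i\ge\Delta/\kappa$. On either side of its minimizer, $\psi_i$ is monotone and $|\psi_i'|^2\ge2(\psi_i-\mu_i)/\kappa$. The substitution $v=\psi_i-\mu_i$ gives
$$\big|\{u_1:|\psi_i(u_1)|\le\kappa\delta\}\big|\le\sqrt{2\kappa}\int_{J_i\cap(0,\infty)}v^{-1/2}\,dv,\qquad J_i=[-\mu_i-\kappa\delta,\,-\mu_i+\kappa\delta].$$

The intervals $J_i$ have length $2\kappa\delta$, and their centers are at least $\Delta/\kappa$ apart. For the leftmost one that meets $(0,\infty)$, the integral is at most $2\sqrt{2\kappa\delta}$. By (7), the $q$-th interval after it lies to the right of $q\Delta/\kappa-2\kappa\delta\ge q\Delta/(3\kappa)$. Its integral is thus at most $2\kappa\delta\sqrt{3\kappa/(q\Delta)}$.

Summing over $q<k$ gives a total length of at most $C(\sqrt\delta+\delta\sqrt{k/\Delta})$. Sum over the at most $2s-1$ pieces and integrate over $u_2$. ∎

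To combine the lemmas, divide the hidden layers of a net into $j$ consecutive groups of one or two layers. The *size* of a group is the number of nonzero rows of its last weight matrix. For a group of two layers, we add the number of nonzero entries of that matrix. If the inputs of a group are affine functions, its outputs are constants or functions $\sigma(h)$, where the units $h$ form a block of at most this size.

**Lemma 3.** *Let the groups have sizes at most $N_1,\dots,N_j\in\mathbb N$, and let $1\le k\le N_j$. With $C_1=\max\{6C_0,16\kappa^4\}$ and $N=C_1N_j$, put*
$$\lambda=\frac{\lambda_0}{2\prod_{i<j}(133N_i)},\qquad\Delta=\frac{\lambda^2}N,\qquad\delta=\lambda^2\min\Big\{\frac{k^2}{N^2},\frac{\sqrt k}{N^{3/2}}\Big\}. \tag{8}$$
*There is a square $Q$ of side $\lambda$ such that the net is affine on $w(u,i)$ for at least half, in measure, of the pairs $(u,i)\in Q\times\{1,\dots,k\}$. If $j=1$, then $Q$ does not depend on the net.*

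*Proof.* We have $\delta/\Delta\le C_1^{-1/2}$ and $2k\Delta\le2\lambda^2/C_1$, so (7) holds.

Starting from $Q_0$, apply Lemma 1 to the first $j-1$ groups in turn. At each step, replace the inputs of the group by the affine functions with which they agree on the current hull. The hulls are nested. We obtain a square $Q'$ of side $2\lambda$ such that the inputs of the last group are affine on $K=\operatorname{conv}\Phi(Q')$. Let $Q$ be the concentric square of side $\lambda$.

For $u\in Q$, the set $K$ contains $\Phi(u)$ and the midpoint of the two points $\Phi(u\pm(\lambda/2,0))$. By (6), this midpoint lies at least $\lambda^2/(8\kappa)$ above $\Phi(u)$. The length of $V(u)$ is at most $2\kappa\lambda^2/C_1\le\lambda^2/(8\kappa)$, so $V(u)\subset K$.

On $K$, the net is an affine combination of the functions $\sigma(h)$ of a block of size at most $N_j$. By (8), each of
$$k\Delta,\qquad\lambda\sqrt\delta,\qquad\lambda\delta\sqrt{k/\Delta}$$
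is at most $k\lambda^2/N$. By Lemma 2, the pairs on whose window the net is not affine have measure at most $3C_0N_jk\lambda^2/N\le k\lambda^2/2$. ∎

*Proof of Theorem 2.* Group the layers of a net in $\mathcal H_{n,L}$ in pairs, so that $j=L/2$ and we may take $N_i=2n$. The numbers in (8) do not depend on the net, and
$$\delta\ge c\,n^{-L}\min\{k^2,\sqrt{kn}\}.$$
Let $g\in\mathcal G_k$ have its knots at $P(x_0)+\omega t_i$ and slopes alternately $1$ and $-1$. On every window, $g\circ P$ takes equal values at the two ends, and its value at the center differs from these by $\delta$. By Lemma 3, the net is affine, and hence monotone, on some window. Its error at one of these three points is at least $\delta/2$. This proves (2).

For (3), apply Theorem 1 with $j=L/2$, with $q_1=\dots=q_{j-1}=\lfloor cn\rfloor$ and with $q_j=\lfloor cn/k\rfloor$. Both $P$ and $\tilde P$ take values in a fixed interval $[-B,B]$. By (1), $g\circ\tilde P$ is a net with $L$ hidden layers. Its last layer needs $\mathcal O(kq_j)$ parameters, so the total is at most $n$ if $c$ is small. Its error is at most $\|P-\tilde P\|_\infty\le Ck^2n^{-L}$.

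With one more layer, take $q_j=\lfloor cn\rfloor$ and insert the single neuron $\sigma(\tilde P+B)$. The last layer now needs $\mathcal O(k)$ parameters, and the error is at most $Cn^{-L}$.

Finally, (4) follows from (2) and (3) for large $n$. For bounded $n$, the zero net gives the upper bound. ∎

*Proof of Corollary 1.* Let each of the first $L-2$ layers form its own group, with $N_i=d_i$. Let the last two layers form a group, with $N_j=2d_{L-1}d_L$. The argument for (2) gives the lower bound.

For the upper bound, apply Theorem 1 with $j=L-1$ and $q_i=\lfloor cd_i\rfloor$. Absorb each even layer into the following one, and substitute the resulting net into (1). ∎

## Appendix C: Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* A net in $\mathcal H_{n,1}$ or $\mathcal H_{n,2}$ is a single group of size at most $2n$. Apply Lemma 3 with $k=\lceil n^{1/3}\rceil$, which gives $\delta\asymp n^{-4/3}$.

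Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $(-1,1)$ with $\chi(0)=1$, and put
$$g(\tau)=a\sum_{i=1}^k\chi\Big(\frac{\omega(\tau-P(x_0))-t_i}{\delta}\Big). \tag{9}$$
The summands have disjoint supports, so $\|g\|_{W_p^r}\le Ca(k\delta)^{1/p}\delta^{-r}$. Hence $g\in\mathcal W_p^r$ for some $a\le1$ with
$$a\asymp\delta^{r-1/p}k^{-1/p}\asymp n^{-\alpha}.$$
On every window, $g\circ P$ equals $a$ at the center and $0$ at both ends. A function that is monotone on a window has error at least $a/2$ at one of these points. This proves the lower bound.

For the upper bound we may assume that $n$ is large. Put $q=\lfloor cn\rfloor$. Theorem 1 gives a shallow net $\tilde P$ with $\|P-\tilde P\|_\infty\le Cq^{-2}$. Fix $B\ge1$ bounding $|P|$ and $|\tilde P|$. We interpolate $g$ on $[-B,B]$ by a linear spline $\tilde g$ with $\mathcal O(q)$ knots, chosen in the standard way [19].

- If $r=1$, then $\|g'\|_{L^2[-B,B]}\le C$, so $g$ is Hölder continuous of order $1/2$. Choose $q$ intervals carrying equal shares of $\int(1+|g'|)$. The interpolation error is at most $C/q$. By the Cauchy–Schwarz inequality, each interval has length at least $cq^{-2}$, and the slopes of $\tilde g$ are at most $Cq$.
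- If $r=2$, then $g'$ is bounded and has variation at most $C$ on $[-B,B]$. Choose $\mathcal O(q)$ intervals of length at most $1/q$, inside each of which $g'$ varies by at most $1/q$. The interpolation error is at most $q^{-2}$, and the slopes are bounded.

In both cases,
$$|g(P)-\tilde g(\tilde P)|\le|g(P)-g(\tilde P)|+Cq^{-r}\le Cq^{-r}.$$
With $\sigma(\tilde P+B)$ as its second layer, $\tilde g\circ\tilde P$ is a net with three hidden layers and $\mathcal O(q)$ parameters of size $\mathcal O(q)$. ∎

*Proof of Corollary 2.* Let $P=\|x\|_2^2$. For $s\ge1$, let $k_s,\delta_s,t_{s,i}$ be the quantities used above for $n=2^s$. Put $\tau_{s,i}=P(x_0)+\omega t_{s,i}$ and
$$g(\tau)=\sum_{s\ge1}a_s\sum_{i=1}^{k_s}\sigma(\tau-\tau_{s,i}),\qquad a_s=\frac1{2s^2k_s},\qquad f=g\circ P .$$
The derivative $g'$ is nondecreasing with values in $[0,1]$. So $f$ is convex and Lipschitz, and the construction for $r=2$ gives the upper bound.

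Let $2^{s-1}<n\le2^s$. A net in $\mathcal H_{n,2}$ is affine on some window of level $s$, say with index $i$. By (6), the center of this window is a convex combination of its ends, with both weights at least $1/(2\kappa^2)$.

The term $a_s\sigma(P-\tau_{s,i})$ vanishes at the center and at one end, and equals $a_s\delta_s$ at the other end. All other terms of $f$ are convex. Hence, at the center, the chord of $f$ exceeds $f$ by at least $a_s\delta_s/(2\kappa^2)$. The error of the net is at least half of this quantity, and so at least $cn^{-5/3}(\log n)^{-2}$. ∎

## Appendix D: Proof of Theorem 4

*Lower bound.* Let $L\in\{1,2\}$. We use two distributions in $\mathcal M$.

For the first, take $g$ from (9) and the square $Q$ of Lemma 3, which does not depend on the net. Draw $u\in Q$, $i\in\{1,\dots,k\}$ and $t\in\{t_i-\delta,t_i,t_i+\delta\}$ uniformly. Put $x=(u,\varphi(u,t))$ and $y=g(P(x))$. For every $h\in\mathcal H_{n,L}$, the function $\pi_Mh$ is monotone on at least half of the windows. Therefore
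$$R_m(n,L)\ge\frac12\cdot\frac13\cdot\frac{a^2}4\ge cn^{-2\alpha}. \tag{10}$$

For the second, let $n\ge4$ and $q=\min\{\lfloor n/4\rfloor,m\}$. Let $x$ be uniform on the points $(i/q,0,\dots,0)$, $1\le i\le q$, and let $y$ be an independent random sign. Then $f_\rho=0$.

The nets $\sum_{i=0}^{q-1}c_i\sigma(x^{(1)}-i/q)$ with $|c_i|\le4q$ take arbitrary values in $[-1,1]$ at these points. They have at most $3q$ nonzero parameters, and one more suffices to prepend the layer $\sigma(x^{(1)})$. They therefore belong to the hypothesis space, so every empirical minimizer equals the sample mean of the labels at each observed point.

Let $Z\sim\operatorname{Bin}(m,1/q)$. By the Cauchy–Schwarz inequality,
$$R_m(n,L)\ge\mathbb E\Big[\frac{\mathbf 1_{Z\ge1}}Z\Big]\ge\frac{\Pr(Z\ge1)^2}{\mathbb EZ}\ge(1-e^{-1})^2\frac qm. \tag{11}$$
Use (10) if $n\le4m^{1/(2\alpha+1)}$, and (11) otherwise.

*Upper bound.* We use the oracle inequality [1, Lemma 8], proved in [4]. Suppose that the uniform covering numbers of a hypothesis space $\mathcal H$ satisfy $\log\mathcal N(\varepsilon)\le n'\log(\mathcal U/\varepsilon)$. Let $f_D$ be the empirical minimizer, let $h\in\mathcal H$, and put $\eta=\|h-f_\rho\|_{L^2(\rho_X)}^2$. Then the probability that $\|\pi_Mf_D-f_\rho\|^2_{L^2(\rho_X)}>\varepsilon+2\eta$ is at most
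$$\exp\Big\{n'\log\frac{16\,\mathcal UM}\varepsilon-\frac{3m\varepsilon}{512M^2}\Big\}+\exp\Big\{\frac{-3m\varepsilon^2}{16(3M+\|h\|_\infty)^2(6\eta+\varepsilon)}\Big\}.$$

After deleting neurons with no outgoing connection, a net in $\mathcal H_{n,3}$ has widths at most $n$. There are thus at most $(Cn^2)^n$ patterns of nonzero entries. For each pattern, the map from parameters bounded by $C_*n$ into $L^\infty(\mathbb I^d)$ is Lipschitz with a constant polynomial in $n$. We may therefore take $n'=Cn$ and $\mathcal U=Cn$.

Let $n=\lceil m^{1/(2r+1)}\rceil$. Theorem 3 provides $h$ with $\|h\|_\infty\le C$ and $\eta\le Cn^{-2r}\le Cn/m$. For $\varepsilon\ge Cn(\log m)/m$, the probability above is at most $2e^{-cm\varepsilon}$. Integrating over $\varepsilon$ gives
$$R_m(n,3)\le C\,\frac{n\log m}m\le C\,m^{-\frac{2r}{2r+1}}\log m .\qquad∎$$
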